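# A short stability proof for distributed model predictive control based on suboptimal, linearly convergent ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short proof of the two stability theorems of Bestler and Graichen for distributed model predictive control (DMPC) of continuous-time nonlinear systems with the alternating direction method of multipliers (ADMM). As in their work, the terminal cost is a control Lyapunov function, the optimal cost is twice continuously differentiable, and the augmented Lagrangian has a saddle point. Exponential decay is shown for a contracting stopping criterion if ADMM converges linearly. It is also shown for a fixed number of iterations if ADMM converges R-linearly, the saddle point is Lipschitz in the state, and the initial guess is bounded. The proof reads the error of the predicted states off the multiplier update and never estimates the error of the controls. It therefore needs no Lipschitz feedback laws. The results hold on the whole (compact) level set of the optimal cost used for centralized MPC.

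## 1 Introduction

Model predictive control (MPC) computes a feedback by solving an optimal control problem (OCP) at every sampling instant. In distributed MPC (DMPC), this task is shared by agents that communicate with their neighbors. Each iteration of the distributed solver costs communication, so the solver is stopped early and stability has to be proved for an inexact solution.

Bestler and Graichen [1] did this for state-coupled nonlinear systems in continuous time, with ADMM as the solver. Their Theorem 2 treats a stopping criterion under linear convergence, and their Theorem 3 a fixed iteration number under R-linear convergence. The analysis builds on MPC without terminal constraints [2–4] and, following Graichen and Kugi [3], regards the optimization error as a perturbation of the decrease of the optimal cost.

Later contributions study the plant and the optimizer as two coupled systems. One approach combines input-to-state stability with a small-gain theorem, see [5] and, for linear MPC with ADMM, [6]. Another derives a positive comparison system for the optimizer error and a root of the optimal cost [7], and has been applied to DMPC in [8]. Sensitivity-based schemes in continuous time are analyzed in [9, 10], where [10] handles R-linear convergence by a Perron–Frobenius argument. In [5–8, 10], as in [1], the state error is obtained from the control error. This is the laborious step in [1], since the controls are not among the variables assumed to converge.

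The present contribution avoids this step. At the solution, the coordination variable of ADMM *is* the optimal state trajectory. Moreover, the multiplier increment is proportional to the consistency residual, a standard fact [11] that [1] also uses. Together, these facts bound the distance between the predicted and the optimal states without reference to the dynamics. It remains to compare the prediction with the plant, and these two are driven by the *same* control. The perturbation viewpoint of [1, 3] and the square-root scale of [7] are retained, and each theorem then follows from an induction of a few lines.

The hypotheses are a subset of those used in [1], and no result of [1] is invoked. In particular, convergence of ADMM is assumed, as it is there. The only analytic tools are Gronwall's inequality and the mean value theorem.

Section 2 states the problem and proves the one estimate needed for centralized MPC. Section 3 recalls the algorithm, and Section 4 contains the stability proofs. Section 5 gives an example and compares the argument with the original one, and Section 6 concludes. An appendix, which the main proofs do not use, removes the smoothness assumption on the optimal cost when the saddle point is Lipschitz.

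Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_{L^\infty}$ is the corresponding essential supremum norm on $[0,T]$. The closed-loop state is $\underline x(t)$, and $\xi_k=\underline x(k\Delta t)$ is its value in MPC step $k$.

## 2 System description and centralized MPC properties

### 2.1 Problem formulation

Consider the subsystems

$$\dot x_i=f_i\big(x_i,u_i,[x_j]_{j\in\mathcal N_i}\big),\qquad u_i\in U_i,\qquad i=1,\dots,N, \tag{1}$$

where $\mathcal N_i$ contains the neighbors that influence subsystem $i$ and $U_i$ is compact and convex. Stacking them gives $\dot x=F(x,u)$ with $x\in\mathbb R^n$, $u\in U=\prod_iU_i$ and $F(0,0)=0$. For a horizon $T$ and a sampling time $0<\Delta t\le T$, the OCP at the state $\xi$ is

$$J^*(\xi)=\min_{u(\cdot)\in U}\ V(x(T))+\int_0^T l(x,u)\,\mathrm d\tau\quad\text{s.t.}\quad \dot x=F(x,u),\ \ x(0)=\xi . \tag{2}$$

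The costs $V=\sum_iV_i(x_i)$ and $l=\sum_il_i(x_i,u_i)$ satisfy

$$l(x,u)\ge m_l\big(\|x\|^2+\|u\|^2\big),\qquad 0\le V(x)\le M_V\|x\|^2 \tag{3}$$

with $m_l,M_V>0$. The functions $f_i,l_i,V_i$ are continuously differentiable, admissible controls produce bounded trajectories on $[0,T]$, and (2) has a solution $x^*(\cdot;\xi)$, $u^*(\cdot;\xi)$.

### 2.2 Centralized MPC

**Assumption 1.** *For some $\beta>0$, the set $\Omega_\beta=\{x:V(x)\le\beta\}$ is compact, and a feedback law $\kappa_V$ with values in $U$ satisfies $\frac{\partial V}{\partial x}F(x,\kappa_V(x))+l(x,\kappa_V(x))\le0$ on $\Omega_\beta$.*

As usual, $\kappa_V$ is understood to generate closed-loop solutions in $\Omega_\beta$. The domain of interest is

$$\Gamma_\alpha=\{\xi: J^*(\xi)\le\alpha\},\qquad \alpha=\beta\Big(1+\frac{m_l}{M_V}T\Big). \tag{4}$$

As in [1, proof of Lemma 3 and Appendix A.1], we take $\Gamma_\alpha$ to be compact and all admissible trajectories starting in it to remain in a compact set $X$ on $[0,T]$. Let $L_F$ be a constant with $\|F(x,u)\|\le L_F\|(x,u)\|$ on $X\times U$.

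The following lemma bounds the optimal trajectory by the decrease of the optimal cost. The first half of its proof is the standard argument of [2–4].

**Lemma 1.** *Let Assumption 1 hold and put $K=\big((1/\Delta t+2L_F)/m_l\big)^{1/2}$. For all $\xi\in\Gamma_\alpha$ and $\tau\in[0,\Delta t]$,*

$$\|x^*(\tau;\xi)\|^2\le K^2\big(J^*(\xi)-J^*(x^*(\Delta t;\xi))\big)\le K^2J^*(\xi). \tag{5}$$

**Proof.** Let $J_h^*$ be the infimal cost for the horizon $h\le T$. Applying $\kappa_V$ and integrating gives

$$J_h^*(x)\le V(x),\qquad x\in\Omega_\beta . \tag{6}$$

Tails of $x^*$ are optimal, so $x^*(\tau)\in\Omega_\beta$ implies $V(x^*(T))\le J^*_{T-\tau}(x^*(\tau))\le\beta$. If $x^*(T)$ were outside $\Omega_\beta$, the whole trajectory would thus be outside, and (3) would give $J^*(\xi)>\beta+Tm_l\beta/M_V=\alpha$. Hence $x^*(T)\in\Omega_\beta$, and continuing $u^*|_{[\Delta t,T]}$ by $\kappa_V$ yields

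$$J^*(x^*(\Delta t))\le J^*(\xi)-\int_0^{\Delta t}l(x^*,u^*)\,\mathrm d\tau. \tag{7}$$

By (3), the function $\varphi=\|x^*\|^2$ satisfies $\varphi\le l/m_l$ and $|\dot\varphi|\le2L_F\,l/m_l$. On $[0,\Delta t]$, it is at most its mean plus its total variation, hence at most $K^2\int_0^{\Delta t}l\,\mathrm d\tau$. Now (7) gives (5). ∎

## 3 Decomposition and ADMM scheme

### 3.1 Decomposition

Each agent replaces the neighboring states in (1) by local copies $v_i$. Collect all states and copies in $s=(x,v)$, and define the matrix $E$ by $Ex=\big(x,[[x_j]_{j\in\mathcal N_i}]_{i}\big)$. With $f(s,u)=[f_i(x_i,u_i,v_i)]_i$, the decoupled dynamics are

$$\dot x=f(s,u),\quad x(0)=\xi,\qquad\text{where}\quad f(Ex,u)=F(x,u). \tag{8}$$

The coupling is restored by a coordination variable $z(\tau)\in\mathbb R^n$ and the consistency constraint $Ez=s$. For $w=(u,v)$, a multiplier $\mu$ and a penalty $\rho>0$, the augmented Lagrangian along (8) is

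$$J_\rho(w,z,\mu)=V(x(T))+\int_0^T l(x,u)+\mu^{\mathsf T}(Ez-s)+\frac\rho2\|Ez-s\|^2\,\mathrm d\tau. \tag{9}$$

All variables belong to $L^\infty$, and $u$ takes values in $U$. Up to the order of the components, this is the formulation of [1]. A saddle point satisfies

$$J_\rho(w^*,z^*,\mu)\le J_\rho(w^*,z^*,\mu^*)\le J_\rho(w,z,\mu^*)\qquad\text{for all }w,z,\mu. \tag{10}$$

### 3.2 Distributed solution by ADMM

In MPC step $k$, the agents set $\xi=\xi_k$ and compute, for $q=1,2,\dots$,

$$w^q=\arg\min_w J_\rho(w,z^{q-1},\mu^{q-1}), \tag{11a}$$

$$z^q=\arg\min_z J_\rho(w^q,z,\mu^{q-1}), \tag{11b}$$

$$\mu^q=\mu^{q-1}+\rho\,(Ez^q-s^q), \tag{11c}$$

where $s^q=(x^q,v^q)$ results from $w^q$ and (8). All three steps split over the agents. We abbreviate $y=(z,\mu)$ and denote the components belonging to agent $i$ by $y_i$.

After $q_k$ iterations, the control $u^{q_k}|_{[0,\Delta t)}$ is applied, and $y^{q_k}$ becomes the initial guess $y^0$ of step $k+1$. Either $q_k$ is fixed, or the algorithm stops when

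$$\|y_i^q-y_i^{q-1}\|_{L^\infty}\le d\,\|\xi_{k,i}\|,\qquad i=1,\dots,N, \tag{12}$$

for a given $d>0$. Squaring and summing shows that (12) implies

$$\|y^q-y^{q-1}\|_{L^\infty}\le d\,\|\xi_k\|. \tag{13}$$

Only this weaker criterion is used below.

## 4 Distributed MPC stability

### 4.1 Preliminaries

Three trajectories start at $\xi$: the prediction $x^q$ of the agents, the optimal trajectory $x^*$, and the actual trajectory $x_F^q$, which solves $\dot x=F(x,u^q)$. The next state is $\xi_{k+1}=x_F^{q_k}(\Delta t;\xi_k)$. The optimization error and the ADMM error are

$$\Delta x_F^q=x_F^q-x^*,\qquad e^q=\|y^q-y^*(\cdot;\xi)\|_{L^\infty}. \tag{14}$$

We write $e_k^q$ for the ADMM error in step $k$.

**Assumption 2.** *The optimal cost $J^*$ is of class $C^2$.*

**Assumption 3.** *For every $\xi\in\Gamma_\alpha$, there is a saddle point (10), with $y^*=(z^*,\mu^*)$.*

**Assumption 4.** *There is $C\in[0,1)$ such that $e_k^q\le Ce_k^{q-1}$ for all $q\ge1$ whenever $\xi_k\in\Gamma_\alpha$.*

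These are the first part of Assumption 2, the existence part of Assumption 3, and Assumption 5 of [1].

Since $J_\rho$ is affine in $\mu$, the left inequality in (10) forces $Ez^*=s^*$. The right inequality, restricted to $Ez=s$, then says that the saddle point solves (2). As in [1], $x^*$ denotes this solution. The first block of $Ez^*=s^*$ reads

$$z^*=x^*. \tag{15}$$

### 4.2 Stability results

The next lemma is the main simplification.

**Lemma 2.** *Let Assumption 3 hold. There is $D>0$ such that, for all $\xi\in\Gamma_\alpha$ and all $q\ge1$ with $e:=\max\{e^{q-1},e^q\}\le1$,*

$$\|\Delta x_F^q\|_{L^\infty}\le D\,e .$$

**Proof.** By (11c) and (15),

$$s^q-Ex^*=E(z^q-z^*)-\frac1\rho\,(\mu^q-\mu^{q-1}). \tag{16}$$

Thus $s^q-Ex^*$, and in particular its first block $x^q-x^*$, has $L^\infty$-norm at most $ce$, where $c=\|E\|+2/\rho$.

Both $s^q$ and $Ex_F^q$ therefore take values within distance $c$ of the compact set $EX$. There, $f(\cdot,u)$ has a Lipschitz constant $L$ that is uniform in $u\in U$. The trajectories $x_F^q$ and $x^q$ have the same initial state and the same control, so

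$$
\begin{aligned}
\|\Delta x_F^q(\tau)\|&\le\|x^q(\tau)-x^*(\tau)\|+\int_0^\tau\|f(Ex_F^q,u^q)-f(s^q,u^q)\|\,\mathrm d\tau'\\
&\le ce+L\int_0^\tau\big(\|E\|\,\|\Delta x_F^q\|+ce\big)\,\mathrm d\tau'.
\end{aligned}
$$

Gronwall's inequality gives the claim with $D=c\,(1+LT)\exp(L\|E\|T)$. ∎

One MPC step can now be described in terms of a radius $r$. The ADMM error is compared with $r$ instead of $\|\xi\|$, which lets the same lemma serve both theorems.

**Lemma 3.** *Let Assumptions 1–3 hold. There are $\varepsilon>0$ and $\theta\in(0,1)$ such that, for every $r\in[0,\sqrt\alpha]$, the conditions*

$$J^*(\xi)\le r^2,\qquad \max\{e^{q-1},e^q\}\le\varepsilon r \tag{17}$$

*imply*

$$J^*(x_F^q(\Delta t))\le(\theta r)^2,\qquad \|\Delta x_F^q\|_{L^\infty}\le Kr,\qquad \max_{\tau\in[0,\Delta t]}\|x_F^q(\tau)\|\le2Kr. \tag{18}$$

**Proof.** We have $J^*\ge0$ and, by (6), $J^*(0)=0$, so $\nabla J^*(0)=0$. Hence there is $B\ge1/K^2$ such that $\|\nabla J^*(x)\|\le B\|x\|$ and $J^*(x)\le B\|x\|^2$ on the ball $\|x\|\le2K\sqrt\alpha$. This ball contains $\Gamma_\alpha$ by (5). With $a=1/(BK^2)\in(0,1]$, inequality (5) at $\tau=0$ gives

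$$J^*(x^*(\Delta t))\le J^*(\xi)-\|\xi\|^2/K^2\le(1-a)J^*(\xi). \tag{19}$$

Put $\varepsilon=\min\{1/\sqrt\alpha,\ K/D,\ a/(4BKD)\}$. Lemma 2 yields $\|\Delta x_F^q\|_{L^\infty}\le D\varepsilon r\le Kr$, and (5) yields $\|x^*\|\le Kr$ on $[0,\Delta t]$. This proves the last two bounds in (18). The mean value theorem on the ball of radius $2Kr$ gives

$$J^*(x_F^q(\Delta t))\le(1-a)r^2+2BKr\cdot D\varepsilon r\le(1-a/2)\,r^2,$$

which is the first bound with $\theta=\sqrt{1-a/2}$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<d\le(1-C)\varepsilon/K$. Suppose that ADMM is stopped in each MPC step at an iteration $q_k$ satisfying (12), or merely (13). Then, for all $\xi_0\in\Gamma_\alpha$, $k\ge0$ and $t\ge0$,*

$$J^*(\xi_k)\le\theta^{2k}r_0^2,\qquad \|\Delta x_F^{q_k}(\cdot;\xi_k)\|_{L^\infty}\le K\theta^kr_0,\qquad \|\underline x(t)\|\le2K\theta^{\,t/\Delta t-1}r_0, \tag{20}$$

*where $r_0=\sqrt{J^*(\xi_0)}\le\sqrt B\,\|\xi_0\|$. Thus the origin is exponentially stable, and the optimal cost and the optimization error decay exponentially.*

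**Proof.** Put $r_k=\theta^kr_0$ and suppose that $J^*(\xi_k)\le r_k^2$, which is true for $k=0$. Then $\|\xi_k\|\le Kr_k$ by (5). For $q=q_k$, the triangle inequality, (13) and Assumption 4 give $e_k^{q-1}\le d\|\xi_k\|+Ce_k^{q-1}$. Hence

$$e_k^q\le e_k^{q-1}\le\frac{dK}{1-C}\,r_k\le\varepsilon r_k .$$

Lemma 3 gives $J^*(\xi_{k+1})\le r_{k+1}^2$. By induction, (18) holds with $r=r_k$ in every step, and (20) follows. ∎

This contains [1, Theorem 2], which is stated on a smaller set $\Gamma_{\hat\alpha}\subset\Gamma_\alpha$. As there, the statement presupposes that the algorithm stops. Under Assumption 4, it does so whenever the thresholds in the chosen criterion are positive. With (13), and with $u=0$ applied if $\xi_k=0$, the closed loop is therefore defined for all times. How many iterations the criterion takes [1, Corollary 1] is a separate question that is not treated here.

### 4.3 Relaxed ADMM convergence assumptions

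For a fixed number of iterations, Assumption 4 is replaced by the following one.

**Assumption 5.** *There are $C\in[0,1)$ and $C_0,\sigma,\Lambda>0$ such that $e_k^q\le C_0C^qe_k^0$ for all $q\ge1$ whenever $\xi_k\in\Gamma_\alpha$, the first initial guess satisfies $e_0^0\le\sigma$, and*

$$\|y^*(\cdot;\xi)-y^*(\cdot;\xi')\|_{L^\infty}\le\Lambda\|\xi-\xi'\|,\qquad\xi,\xi'\in\Gamma_\alpha. \tag{21}$$

The first condition is Assumption 6 of [1]. Since $\Gamma_\alpha$ is compact, the other two follow from Assumptions 3 and 4 of [1].

**Theorem 2.** *Let Assumptions 1–3 and 5 hold. Choose $\hat q\ge2$ so large that $\eta=C_0C^{\hat q-1}$ satisfies*

$$\eta\sigma\le\varepsilon\sqrt\alpha,\qquad \eta\,(\varepsilon+3\Lambda K)\le\varepsilon\theta. \tag{22}$$

*If $\hat q$ iterations are performed in each MPC step, then (20) holds for all $\xi_0\in\Gamma_\alpha$ with*

$$r_0=\max\Big\{\sqrt{J^*(\xi_0)},\ \frac{\eta\,e_0^0}{\varepsilon}\Big\}\le\sqrt\alpha .$$

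**Proof.** Put $r_k=\theta^kr_0$ and suppose that

$$J^*(\xi_k)\le r_k^2,\qquad \eta\,e_k^0\le\varepsilon r_k,$$

which is true for $k=0$. Both $e_k^{\hat q-1}$ and $e_k^{\hat q}$ are at most $\eta e_k^0$, so Lemma 3 applies. It gives $J^*(\xi_{k+1})\le r_{k+1}^2$ and, with (5), $\|\xi_{k+1}-\xi_k\|\le3Kr_k$. The warm start, (21) and (22) yield

$$\eta\,e_{k+1}^0\le\eta\big(e_k^{\hat q}+\Lambda\|\xi_{k+1}-\xi_k\|\big)\le\eta\,(\varepsilon+3\Lambda K)\,r_k\le\varepsilon r_{k+1}.$$

This completes the induction, and (20) again follows from (18). ∎

The first inequality in the last display is the usual warm-start estimate, cf. [1, 6, 7].

Theorem 2 contains [1, Theorem 3]: a single $\hat q$ and a single exponential envelope serve all initial states in $\Gamma_\alpha$ and all admissible initial guesses. The iteration number constructed in [1] for the first step depends on $\xi_0$. If $\hat q$ is likewise allowed to depend on $\xi_0\ne0$, it can be increased until $r_0=\sqrt{J^*(\xi_0)}$, which gives exactly the bounds of Theorem 1.

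## 5 Example and comparison

### 5.1 Scalar integrator

The following example shows why $r_0$ must involve the initial guess when $\hat q$ is independent of $\xi_0$. Take one agent with $\dot x=u$, $U=[-1,1]$, $l=x^2+u^2$, $V=x^2$, $\kappa_V(x)=-x$ and $\rho=2$. For $|\xi|\le1$, we have $J^*(\xi)=\xi^2$, $z^*(\tau)=\xi\exp(-\tau)$ and $\mu^*=0$.

Let $\mu^0=0$, and let $\xi$ and the constant $z^0>0$ be small, so that the input constraint is inactive. Then (11) reduces to $\mu^q=0$, $z^q=x^q$ and

$$-\ddot x^q+2x^q=z^{q-1},\qquad x^q(0)=\xi,\qquad \dot x^q(T)+x^q(T)=0 .$$

The maximum principle gives $e^q\le e^{q-1}/2$, so ADMM converges linearly. For $\xi=0$, it also gives $x^q>0$ on $(0,T]$ for every $q$. Starting from $\xi_0=0$, any finite number of iterations therefore leads to $\xi_1>0$.

### 5.2 Comparison with the original proof

| Task | Proof in [1] | Present proof |
|---|---|---|
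| Distance from $x^q$ to $x^*$ | Control error via a Lipschitz feedback law and bounded iterates, then Gronwall's inequality | Identity (16) |
| Distance from $x_F^q$ to $x^q$ | Gronwall's inequality | Gronwall's inequality (its only use) |
| Bounds on $x^*$ and $J^*$ | A second Lipschitz feedback law, forward and reverse Gronwall inequalities, three cost estimates | Inequality (5) and Assumption 2 |
| Perturbed cost decrease | Second-order expansion on a reduced domain | Mean value theorem, valid on all of $\Gamma_\alpha$ |
| Fixed iteration number | Reduction to the stopping criterion, using a lower bound on $\Vert\xi_{k+1}\Vert/\Vert\xi_k\Vert$ | Direct induction on $r_k$ |

In contrast to the coupled-system analyses [5–8, 10], the proof needs no bound on the control error, no comparison system and no small-gain theorem.

## 6 Conclusions

Both stability theorems of [1] follow from the identity (16), one application of Gronwall's inequality and a one-step contraction of the optimal cost. The Lipschitz conditions on the feedback laws and the separate boundedness assumption on the ADMM iterates after the initial guess are unnecessary. The domain $\Gamma_\alpha$ does not have to be reduced. Linear or R-linear convergence of ADMM for the nonconvex OCP remains a hypothesis.

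## A Appendix: Nonsmooth optimal cost

Assumption 2 enters only through Lemma 3. It can be dropped if the saddle point is Lipschitz, by using a discrete-time version of the classical converse Lyapunov construction [12, Theorem 4.14].

**Proposition 1.** *If Assumption 2 is replaced by (21), Theorems 1 and 2 remain valid with other constants. In their statements, $\sqrt{J^*(\xi_0)}$ is replaced by $W(\xi_0)$ and $\sqrt\alpha$ by $\bar r=\max_{\Gamma_\alpha}W$, where $W$ is a Lipschitz function on $\Gamma_\alpha$ with $W(0)=0$ and $W\ge\sqrt{J^*}$.*

**Proof.** Enlarge $K$ so that $K\ge1$. On $\Gamma_\alpha$ we have $J^*\le(\alpha/\beta)V$: this follows from (6) inside $\Omega_\beta$ and from $V>\beta$ outside. Thus $J^*(\xi)\le B\|\xi\|^2$ on $\Gamma_\alpha$ for some $B\ge1$, and (19) holds as before.

By (15), (19) and (21), $\Phi(\xi)=x^*(\Delta t;\xi)$ is a Lipschitz map of $\Gamma_\alpha$ into itself. By (5) and (19), its iterates satisfy $\|\Phi^j(\xi)\|^2\le K^2B(1-a)^j\|\xi\|^2$. Choose $M$ such that $\|\Phi^M(\xi)\|\le\|\xi\|/2$ on $\Gamma_\alpha$, and put

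$$W(\xi)=\sqrt B\,\sum_{j=0}^{M-1}\|\Phi^j(\xi)\|.$$

Then $W(0)=0$, $W\ge\sqrt{J^*}$, and $W$ has a Lipschitz constant $L_W\ge1$. Telescoping gives

$$W(\Phi(\xi))\le W(\xi)-\|\xi\|/2\le(1-2b)\,W(\xi),\qquad b=1/(4L_W).$$

As an infimum of continuous functions of $\xi$, the cost $J^*$ is upper semicontinuous. By (19), the open set $\{J^*<\alpha\}$ contains the compact set $\Phi(\Gamma_\alpha)$, and hence all points within some distance $\delta>0$ of it. Put $\varepsilon=\min\{1/\bar r,\ \delta/(D\bar r),\ b/(DL_W)\}$.

Let $\xi\in\Gamma_\alpha$, $W(\xi)\le r\le\bar r$ and $\max\{e^{q-1},e^q\}\le\varepsilon r$. Lemma 2 gives $\|\Delta x_F^q\|_{L^\infty}\le\min\{\delta,\,br/L_W\}\le Kr$. Consequently,

$$x_F^q(\Delta t)\in\Gamma_\alpha,\qquad W(x_F^q(\Delta t))\le(1-b)\,r,$$

and $\|x_F^q\|\le2Kr$ on $[0,\Delta t]$ by (5). This replaces Lemma 3, with $\theta=1-b$. Both inductions go through with the hypothesis $J^*(\xi_k)\le r_k^2$ strengthened to $\xi_k\in\Gamma_\alpha$ and $W(\xi_k)\le r_k$. ∎

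## References

[1] A. Bestler and K. Graichen. Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM. *Optimal Control Applications and Methods* 40(1):1–23, 2019. Statements are numbered as in arXiv:1706.09599.

[2] D. Limon, T. Alamo, F. Salas and E. F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control* 51(5):832–836, 2006.

[3] K. Graichen and A. Kugi. Stability and incremental improvement of suboptimal MPC without terminal constraints. *IEEE Transactions on Automatic Control* 55(11):2576–2580, 2010.

[4] K. Graichen and B. Käpernick. A real-time gradient method for nonlinear model predictive control. In *Frontiers of Model Predictive Control*, InTech, 2012.

[5] D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica* 117:108973, 2020.

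[6] A. Srikanthan, A. Karapetyan, V. Kumar and N. Matni. Closed-loop analysis of ADMM-based suboptimal linear model predictive control. arXiv:2409.11351, 2024.

[7] A. Zanelli, Q. Tran-Dinh and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica* 134:109901, 2021.

[8] G. Stomberg, A. Engelmann, M. Diehl and T. Faulwasser. Decentralized real-time iterations for distributed NMPC. *IEEE Transactions on Automatic Control*, 2025. arXiv:2401.14898.

[9] M. Pierer von Esch, A. Völz and K. Graichen. Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization. arXiv:2406.03134, 2024.

[10] M. Pierer von Esch, A. Völz and K. Graichen. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412, 2026.

[11] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning* 3(1):1–122, 2011.

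[12] H. K. Khalil. *Nonlinear Systems*. 3rd edition, Prentice Hall, 2002.
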